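# Does the norm matter in quantile regression with heavy tailed inputs? The Gaussian SVM and the algebraic degree of the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning on extreme covariates starts by dividing the largest observations by their norm, and the existing guarantees are the same for every norm. We show that the norm does matter for Support Vector Machine (SVM) quantile regression with a Gaussian kernel of fixed bandwidth.

With $k$ extremes in dimension $d$, and under regularity assumptions, the excess asymptotic risk is equivalent to an explicit constant times $D(\log k/\log\log k)^{d-1}/k$. Here $D$ is the least degree of a polynomial vanishing on the support of the angular measure. If no such polynomial exists, no estimator attains this rate uniformly.

On the positive orthant, $D=d$ for the $\ell_\infty$ norm and $D=ab^{d-1}$ for the $\ell_{a/b}$ norm. For irrational $p$, outside an explicit set of exceptionally well approximable numbers, the $\ell_p$ norm gives the rate $(\log k\cdot\log\log k)^{d-1}/k$. Other norms produce every power of $\log k$ between $d-1$ and $d$.

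## 1 Introduction

Consider a real response $Y$ and a heavy-tailed covariate $X\in\mathbb R^d$, $d\ge2$. We wish to predict a conditional quantile of $Y$ when $\|X\|$ is very large. Under regular variation and a stability condition, it is enough to use the angle $\theta(X)=X/\|X\|$. Leroux, Dombry and Sabourin (2026), hereafter LDS, therefore train a quantile SVM on the angles of the $k$ largest observations.

Their kernel is defined on $\mathbb R^d$ and then restricted to the unit sphere of an arbitrary norm. Their main example uses the $\ell_p$ norms, and their experiments combine a Gaussian kernel with the $\ell_\infty$ norm. Changing the norm thus changes the hypothesis space. We ask whether it changes the accuracy of the SVM.

One expects a negative answer. All unit spheres are bi-Lipschitz equivalent, and Clémençon, Huet and Sabourin (2023) describe the choice of norm as theoretically unimportant. However, the functions of a Gaussian reproducing kernel Hilbert space (RKHS) are entire, so they are sensitive to the equations that the sphere satisfies.

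**Related works.** Angular learning goes back to Jalalzai et al. (2018) and is surveyed by Clémençon and Sabourin (2025) and Engelke et al. (2026). Up to a threshold bias, LDS obtain the rate $k^{-\beta/(1+\beta)}$, where $\beta\le1$ is an approximation exponent. Faster rates for quantile SVMs under noise conditions are due to Steinwart and Christmann (2011). With a shrinking bandwidth, the Gaussian SVM rates of Hamm and Steinwart (2021) depend on the box dimension of the inputs, which is $d-1$ for every sphere. None of these rates distinguishes between norms.

For a fixed bandwidth, the size of the Gaussian RKHS is well understood on solid sets (Kühn, 2011; Steinwart and Fischer, 2021) and on the Euclidean sphere (Minh et al., 2006; Gonzalez and Jordão, 2024; Takhanov, 2026). The closest work is Altschuler and Parrilo (2023), who bound the approximate rank of smooth kernels on an algebraic variety through its Hilbert function. The upper bound in Theorem 3.1 below is essentially theirs.

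Three results in complex analysis are related in spirit:

- Sadullaev (1983) characterizes algebraic sets among analytic ones by a polynomial growth inequality. Our inequality (B.1) is an $L^2$ form of that inequality.
- Diederich and Fornæss (1982) construct a smooth curve that is not pluripolar.
- Coman and Poletsky (2010) show that polynomial estimates on the curve $(e^z,e^{\alpha z})$ depend on the Diophantine properties of $\alpha$.

**Purpose and contributions.** We prove four results.

1. For every norm and every angular density, the normalized effective dimension of the Gaussian kernel converges to the algebraic degree of the support. This includes infinite degree and requires no smoothness of the sphere.
2. When the degree is finite, we obtain the exact first-order excess risk of the SVM of LDS. It is proportional to the degree.
3. For $\ell_p$ norms with $p$ irrational, the factor $\log\log k$ moves from the denominator of the rate to its numerator. We characterize the exceptional values of $p$.
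4. For some norms, passing to angles does not reduce the order of the effective dimension at all.

Section 2 describes the setting and computes degrees in examples. Section 3 states the general results, and Section 4 treats the $\ell_p$ norms. The proofs are in the Appendix.

## 2 Framework

Let $\mathbb S$ be the unit sphere of a norm $\|\cdot\|$ on $\mathbb R^d$, let $\mathbb S^+=\mathbb S\cap[0,\infty)^d$, and let $|\cdot|$ be the Euclidean norm. Throughout,
$$s=d-1,\qquad L=\log(1/\lambda).$$
We write $x=(x',x_d)$ with $x'\in\mathbb R^s$. The relation $\asymp$ means that the ratio of the two sides stays between two positive constants.

### 2.1 Quantile regression on extreme covariates

Fix $\tau\in(0,1)$ and let $\ell_\tau(y,z)=(y-z)(\tau-\mathbf 1_{y<z})$. The asymptotic risk of a predictor $g$ is
$$\mathcal R_\infty(g)=\limsup_{t\to\infty}\mathbb E\big[\ell_\tau(Y,g(X))-\ell_\tau(Y,0)\ \big|\ \|X\|\ge t\big],$$
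and $\mathcal R_\infty^*$ is its infimum. Apart from excluding ties, our first assumption restates Assumptions 1 and 2 of LDS.

**Assumption 1** (Regular variation and stability). The variable $\|X\|$ has a continuous, regularly varying distribution. Given $\|X\|\ge t$, the pair $(X/t,Y)$ converges in law to $(X_\infty,Y_\infty)$. The $\tau$-quantile of $Y_\infty$ given $X_\infty=x$ is $q(\theta(x))$, with $q$ continuous on $\mathbb S$. The $\tau$-quantile $q_Y(X)$ of $Y$ given $X$ satisfies $\mathbb E[\,|q_Y(X)-q(\theta(X))|\mid\|X\|\ge t]\to0$.

Let $\Theta=\theta(X_\infty)$. Write $\mu$ for its law, called the angular measure, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. By Theorem 2.1 of LDS, every continuous $h$ satisfies
$$\mathcal R_\infty(h\circ\theta)-\mathcal R^*_\infty=\mathcal E(h):=\mathbb E\big[\ell_\tau(Y_\infty,h(\Theta))-\ell_\tau(Y_\infty,q(\Theta))\big].$$

**We assume throughout that $\mu$ has a density $\psi$ with respect to the surface measure of $\mathbb S$.** This property does not depend on the norm.

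**Assumption 2** (Regular noise). Given $\Theta=\theta$, the variable $Y_\infty-q(\theta)$ has a density $f(\cdot\mid\theta)$ that is Lipschitz, uniformly in $\theta$. Moreover $0<f_-\le f(0\mid\theta)\le f_+$.

No moment of $Y$ is needed. Assumption 2 implies that these densities are uniformly bounded and that
$$c\int\min(|h-q|,|h-q|^2)\,d\mu\le\mathcal E(h)\le C\|h-q\|_\mu^2.\tag{2.1}$$

Let $Q$ be the law of $(\Theta,Y_\infty)$, and $Q_t$ the law of $(\theta(X),Y)$ given $\|X\|\ge t$. Let $\mathsf H$ be the Hellinger distance and $t_{n,k}$ the $(1-k/n)$-quantile of $\|X\|$.

**Assumption 3** (Negligible threshold bias). As $n\to\infty$, we have $k\to\infty$, $k/n\to0$ and $k\sup_{t\ge t_{n,2k}}\mathsf H^2(Q_t,Q)\to0$.

If $\mathsf H(Q_t,Q)\le C\,\mathbb P(\|X\|\ge t)^\rho$, this holds in the usual range $k\to\infty$, $k=o(n^{2\rho/(1+2\rho)})$.

### 2.2 Notations and algorithm

Let $\mathcal H$ be the RKHS of the kernel $e^{-\gamma|x-y|^2}$ on $\mathbb R^d$, with $\gamma>0$ fixed, and let $\mathbb B$ be its unit ball. Sort $n$ independent observations by decreasing norm of the covariate. Algorithm 2 of LDS returns
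$$\widehat h_{\lambda,k}=\operatorname*{argmin}_{h\in\mathcal H}\ \frac1k\sum_{i=1}^k\ell_\tau\big(Y_{(i)},h(\theta(X_{(i)}))\big)+\lambda\|h\|_{\mathcal H}^2 .$$
We use their condition on the approximation error.

**Assumption 4** (Approximation error). For some $\beta\in(0,1]$ and all $\lambda\le1$, we have $\inf_{h\in\mathcal H}\{\mathcal E(h)+\lambda\|h\|^2_{\mathcal H}\}\le C\lambda^\beta$.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of the kernel integral operator on $L^2(\mu)$. The *effective dimension* is
$$\mathcal N(\lambda)=\#\{j:\sigma_j>\lambda\}.$$
The *degree* $\deg\mu$ is the least degree of a nonzero polynomial on $\mathbb R^d$ that vanishes $\mu$-almost everywhere. We set $\deg\mu=\infty$ if there is none.

### 2.3 Examples

**Proposition 2.1** (Degrees of the usual norms).

1. If the unit ball is a polytope, $\deg\mu$ is the number of facets of positive $\mu$-measure.
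2. If $\psi>0$ on $\mathbb S$, then $\deg\mu\ge2$. Equality holds if and only if the norm comes from an inner product.
3. Let $\mu$ be carried by the positive part of the $\ell_p$ sphere. If $p=a/b$ in lowest terms, then $\deg\mu=ab^{d-1}$. If $p$ is irrational, then $\deg\mu=\infty$.

**Example 2.1** (Polynomial quantile functions). Under Assumption 2, if $q$ is the restriction of a polynomial, then Assumption 4 holds for every $\beta<1$ and every norm. In the missing component problem of LDS, where $Y=Z/\|X\|$, this covers a limiting conditional quantile of $Z$ that is linear in $X$.

## 3 Statistical guarantees

We first determine the effective dimension and then derive the excess risk from it.

### 3.1 The effective dimension

**Theorem 3.1** (Degree law). For every norm and every angular density,
$$\lim_{\lambda\to0}\ \frac{\mathcal N(\lambda)}{(L/\log L)^{d-1}}=\frac{\deg\mu}{(d-1)!}\in(0,\infty].$$

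The limit does not involve the bandwidth, the area of the support or the values of the density. The reason is that a polynomial of degree $N$ costs about $N!$ in squared RKHS norm. Analytic continuation along an algebraic hypersurface costs only $C^N$, so a small patch behaves like the whole hypersurface.

When the degree is infinite, a continuum of growth rates is possible.

**Theorem 3.2** (Possible exponents). For every norm, $\mathcal N(\lambda)=O\big((L/\log L)^d\big)$. With $\mu$ the normalized surface measure:

1. there is a norm for which $\mathcal N(\lambda)\asymp(L/\log L)^d$;
2. for every real $\delta\in(d-1,d)$, there is a norm for which $\mathcal N(\lambda)\asymp L^\delta$.

The order in item 1 is that of a solid $d$-dimensional ball.

### 3.2 Rates for an arbitrary norm

Standard arguments show that the effective dimension determines the optimal rate over $\mathbb B$.

**Proposition 3.1** (Upper and lower bounds). Fix $\eta\in(0,1)$.

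1. Under Assumptions 1–3, if $q$ is the restriction of an element of $\mathbb B$ and $\lambda=\mathcal N(k^{-1-\eta})/k$, then $\mathcal E(\widehat h_{\lambda,k})=O_{\mathbb P}(\lambda)$.
2. Let $X=R\Theta$ and $Y=q(\Theta)+\varepsilon$, with $R,\Theta,\varepsilon$ independent. Here $R$ is Pareto, $\Theta\sim\mu$, and $\varepsilon$ is normal with variance $1$ and $\tau$-quantile $0$. There is $c_\tau>0$, depending only on $\tau$, such that for large $k$ every estimator $\widehat h$ based on the $k$ largest observations satisfies
$$\sup_{q\in\mathbb B}\ \mathbb P\Big(\mathcal E(\widehat h)\ge c_\tau\,\frac{\mathcal N(k^{-1+\eta})}{k}\Big)\ge\frac12 .$$

By Theorem 3.1, the rate $(\log k/\log\log k)^{d-1}/k$ is therefore attainable over $\mathbb B$ if and only if the angular measure lives on an algebraic hypersurface. By Theorem 3.2, each rate $(\log k)^\delta/k$ with $d-1<\delta<d$ is the optimal rate for some norm.

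### 3.3 Exact asymptotics for the SVM

Exact constants require a comparison between the uniform and quadratic norms.

**Condition (S).** For every $\eta>0$, all sufficiently small $\lambda$ and all $h\in\mathcal H$,
$$\sup_{\operatorname{supp}\mu}h^2\le\lambda^{-\eta}\big(\|h\|_\mu^2+\lambda\|h\|^2_{\mathcal H}\big).$$

**Theorem 3.3** (Excess risk of the SVM). Suppose that Assumptions 1–4 and Condition (S) hold, and let $\lambda=k^{-1/\beta}$. For every $\eta\in(0,1)$, with probability tending to one,
$$(1-\eta)\frac{\tau(1-\tau)}{2f_+}\,\mathcal N(\lambda^{1-\eta})\ \le\ k\,\mathcal E(\widehat h_{\lambda,k})\ \le\ (1+\eta)\frac{\tau(1-\tau)}{2f_-}\,\mathcal N(\lambda^{1+\eta}).$$

**Corollary 3.1** (The excess risk is proportional to the degree). If $\deg\mu<\infty$, then Condition (S) holds. If in addition Assumptions 1–4 hold with $f_-=f_+=f_0$, and $\lambda=k^{-1/\beta}$, then
$$\mathcal R_\infty(\widehat h_{\lambda,k}\circ\theta)-\mathcal R^*_\infty=(1+o_{\mathbb P}(1))\,\frac{\tau(1-\tau)}{2f_0}\cdot\frac{\deg\mu}{(d-1)!}\cdot\frac1k\Big(\frac{\log k}{\beta\log\log k}\Big)^{d-1}.$$

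For the same $k$, $\beta$ and $f_0$, the ratio of the excess risks under two norms thus tends to the ratio of the degrees. For a density that is positive on the whole sphere, the degrees of $\ell_2$, $\ell_\infty$ and $\ell_1$ are $2$, $2d$ and $2^d$.

## 4 Case study: the $\ell_p$ norms

Covariates standardized to Pareto margins are positive. In this section $\mu$ is carried by $\mathbb S^+$, and for some $c,\kappa_0>0$,
$$\psi(\theta)\ge c\,(\theta_1\cdots\theta_d)^{\kappa_0}\quad\text{on }\mathbb S^+.\tag{4.1}$$
The logistic and Dirichlet models satisfy (4.1). Rational $p$ and $p=\infty$ are covered by Theorem 3.1, so it remains to treat irrational $p$.

**Theorem 4.1** (Irrational exponents). Let $p>1$ be irrational. Then Condition (S) holds and
$$0<\limsup_{\lambda\to0}\frac{\mathcal N(\lambda)}{(L\log L)^{d-1}}<\infty .$$
The corresponding lower limit is positive if and only if, for some $A\ge1$,
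$$\operatorname{dist}(bp,\mathbb Z)\ge\exp(-b^A)\quad\text{for all large integers }b.\tag{D}$$

Every irrational number that is not a Liouville number satisfies (D). This includes $\sqrt2$, $e$, $\pi$ and almost every real number.

**Corollary 4.1** (Excess risk under the $\ell_p$ norms). Suppose that Assumptions 1–4 hold with $f_-=f_+=f_0$. Let $\lambda=k^{-1/\beta}$ and $c_*=\tau(1-\tau)/(2f_0\,s!\,\beta^s)$. Then, in probability:

| Norm | Behaviour of $k\,\mathcal E(\widehat h_{\lambda,k})$ |
|---|---|
| $\ell_1$ | $\sim c_*\,(\log k/\log\log k)^{d-1}$ |
| $\ell_\infty$ | $\sim d\,c_*\,(\log k/\log\log k)^{d-1}$ |
| $\ell_{a/b}$, with $a,b$ coprime | $\sim ab^{d-1}c_*\,(\log k/\log\log k)^{d-1}$ |
| $\ell_p$, with $p$ satisfying (D) | $\asymp(\log k\cdot\log\log k)^{d-1}$ |

This follows from Proposition 2.1, Corollary 3.1 and Theorems 3.3 and 4.1.

**Scope.** These are asymptotic statements. The degree takes full effect only when $\log k/\log\log k$ is large compared with it, so they do not rank norms at the sample size of the Danube study of LDS. We do not treat shrinking bandwidths, estimated margins or a threshold bias that contributes to the risk.

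## A Proofs of the results in Section 2

### A.1 Basic estimates

Constants $c,C$ may change from line to line. Let $\mathcal P_N$ be the space of polynomials of degree at most $N$, with $N\ge1$. Write $[P]$ for the sum of the moduli of the coefficients of $P$, and put $g_0(x)=e^{-\gamma|x|^2}$.

The functions $((2\gamma)^{|\alpha|}/\alpha!)^{1/2}x^\alpha g_0(x)$ form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4). Hence the elements of $\mathbb B$ are entire and uniformly bounded on bounded subsets of $\mathbb C^d$. Moreover,
$$\|g_0P\|^2_{\mathcal H}\le C^NN!\,[P]^2\quad(P\in\mathcal P_N),\qquad \inf_{P\in\mathcal P_N}\sup_{\mathbb S}|h-g_0P|^2\le \frac{C^N}{N!}\quad(h\in\mathbb B).\tag{A.1}$$
The second bound follows by truncating the expansion of $h$ and applying the Cauchy–Schwarz inequality.

**Lemma A.1.** Let $\eta\in(0,1)$ and let $\lambda$ be small.

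1. If every $h\in\mathbb B$ is within $\sqrt\lambda$ of a linear space $W$ in $L^2(\mu)$, then $\mathcal N(\lambda)\le\dim W$.
2. For $N=\lceil(1+\eta)L/\log L\rceil$, every $h\in\mathbb B$ is within $\sqrt\lambda$ of $g_0\mathcal P_N$, uniformly on $\mathbb S$.
3. If $[P]\le B\|P\|_\mu$ on a subspace $V\subset\mathcal P_N$ and $B^2C^NN!<1/\lambda$, then $\mathcal N(\lambda)\ge\dim V$. When $B=e^{O(N)}$, this applies with $N=\lfloor(1-\eta)L/\log L\rfloor$.

*Proof.* By the min–max principle, $\mathcal N(\lambda)$ is the largest dimension of a subspace of $\mathcal H$ whose nonzero elements satisfy $\|h\|_\mu^2>\lambda\|h\|_{\mathcal H}^2$. If such a subspace has dimension greater than $\dim W$, it contains a unit vector orthogonal to $W$ in $L^2(\mu)$. This proves item 1. The other items follow from (A.1) and $\log N!\sim N\log N$. ∎

We also use the Remez inequality of Brudnyi and Ganzburg (1973). For a subset $E$ of positive measure of a cube $I\subset\mathbb R^m$, and a real polynomial $G$ of degree at most $N$, it states that $\sup_I|G|\le(4m|I|/|E|)^N\sup_E|G|$.

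Apply it to the part of $E$ where $G^2\le2\|G\|^2_{L^2(E)}/|E|$, which has measure at least $|E|/2$. Since $[G]\le C^N\sup_I|G|$, we get
$$[G]\le C^N\|G\|_{L^2(E)},\tag{A.2}$$
where $C$ depends only on $I$ and on a lower bound for $|E|$. Taking real and imaginary parts extends (A.2) to complex coefficients.

### A.2 Proofs of Proposition 2.1 and Example 2.1

*Item 1.* A polynomial vanishing on a subset of positive measure of a facet is divisible by the equation of that facet.

*Item 2.* Let $P\ne0$ have degree at most two and vanish on $\mathbb S$. Since $\mathbb S=-\mathbb S$, its linear part vanishes on $\mathbb S$ and is therefore zero. So $P=P_2-c$ with $P_2$ a quadratic form, and homogeneity gives $P_2(x)=c\|x\|^2$ with $c\neq0$. The converse is clear.

*Item 3.* Let $p=a/b$. Consider the product of $1-\sum_{i\le d}\zeta_iv_i$ over all $d$-tuples of $b$-th roots of unity. It has the form $G(v_1^b,\dots,v_d^b)$ with $\deg G=b^s$. The polynomial $G(x_1^a,\dots,x_d^a)$ has degree $ab^s$ and vanishes on $\mathbb S^+$.

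Conversely, let $P$ vanish $\mu$-almost everywhere. By analyticity it vanishes on $\mathbb S^+$. Hence $P(z_1^b,\dots,z_d^b)$ vanishes on the irreducible complex hypersurface $\sum z_i^a=1$. Since $a$ and $b$ are coprime, $P(x',\cdot)$ vanishes at all $a$-th roots of the $b^s$ numbers $(1-\sum_{i\le s}\zeta_ix_i^p)^b$. These numbers are distinct and nonzero for an open set of small positive $x'$. So $P=0$ or $\deg P\ge ab^s$.

For irrational $p$, continue the identity $P(x',(1-\sum_{i\le s} x_i^p)^{1/p})=0$ repeatedly around $x_1=0$. This produces infinitely many roots of $P(x',\cdot)$ for every small positive $x'$, so $P=0$. ∎

*Proof for Example 2.1.* Let $h_m=g_0\,q\sum_{j\le m}\gamma^j|x|^{2j}/j!$. Then $\sup_{\mathbb S}|h_m-q|\le C^m/m!$. Applying (A.1) term by term, with $(2j)!\le4^j(j!)^2$, gives $\|h_m\|_{\mathcal H}\le C^m$. For $m=\lceil L/\log L\rceil$, (2.1) yields $\mathcal E(h_m)+\lambda\|h_m\|_{\mathcal H}^2\le\lambda^{1-o(1)}$. ∎

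## B Proofs of the results in Section 3

### B.1 Proof of Theorem 3.1: finite degree

We need a standard form of propagation of smallness.

**Lemma B.1.** Let $\mathcal M$ be a connected complex manifold of dimension $s$ and $K_0\subset\mathcal M$ a compact set. Let $\chi$ be a holomorphic local parametrization whose domain contains a compact set $E\subset\mathbb R^s$ of positive measure. There are a compact set $K_1\subset\mathcal M$ and constants $C,\vartheta>0$ such that every holomorphic $F$ with $\sup_{K_1}|F|\le1$ satisfies
$$\sup_{K_0}|F|\le C\|F\circ\chi\|_{L^2(E)}^\vartheta .$$

*Proof.* Let $C_0\ge2$ be a constant valid in (A.2) for subsets filling half of $[-1,1]^s$. Rescale around a density point of $E$. We may then assume that $E$ fills half of this cube and that $K_1$ contains the image of the polydisc of radius $2C_0$.

On the unit polydisc, the Taylor polynomial of degree $j$ approximates $F\circ\chi$ within $(2C_0)^{-j}$. By (A.2), on that polydisc and for every $j\ge1$,
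$$|F\circ\chi|\le C\big(C_0^j\|F\circ\chi\|_{L^2(E)}+2^{-j}\big).$$
Optimizing in $j$ gives the claimed bound there. Hadamard's three-circles inequality extends it to $K_0$ along finitely many chains of coordinate balls, which we include in $K_1$. ∎

Let $R$ be a polynomial of degree $D=\deg\mu$ vanishing $\mu$-almost everywhere, with irreducible factors $R_i$ over $\mathbb C$. No nonzero complex polynomial of smaller degree vanishes $\mu$-almost everywhere, since its real and imaginary parts would too. Hence $R$ is squarefree and each set $\{R_i=0\}$ has positive $\mu$-measure.

After a rotation, which preserves the kernel, we may take $R$ monic of degree $D$ in $x_d$. Define
$$V_N=\{P\in\mathcal P_N:\deg_{x_d}P<D\},\qquad\dim V_N\sim DN^s/s!\,.$$
By division by $R$, every element of $\mathcal P_N$ agrees on $\operatorname{supp}\mu$ with an element of $V_N$. In view of Lemma A.1, it suffices to prove
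$$[P]\le C^N\|P\|_\mu\qquad(P\in V_N).\tag{B.1}$$

Let $\Delta(x')\not\equiv0$ be the discriminant of $R$ in $x_d$. By irreducibility,
$$\mathcal M_i=\{x\in\mathbb C^d:R_i(x)=0,\ \Delta(x')\ne0\}$$
is a connected complex manifold, with $x'$ as local coordinate.

The real points of $\{R=\Delta=0\}$ form a set of dimension at most $d-2$. So $\mu$ charges each $\mathcal M_i$. We can thus find a local sheet $\chi_i(x')=(x',y_i(x'))$ and a compact set $E_i\subset\mathbb R^s$ of positive measure such that $\chi_i(E_i)\subset\mathbb S$ and $\psi\circ\chi_i\ge c$ on $E_i$. Consequently $\|P\circ\chi_i\|_{L^2(E_i)}\le C\|P\|_\mu$.

Fix a closed real cube $I$ on which $\Delta\neq0$, and let $K_{0,i}$ be the part of $\mathcal M_i$ above $I$. Over $I$, the $D$ roots of $R(x',\cdot)$ are bounded and uniformly separated. For $P\in V_N$ with $[P]=1$, Lagrange interpolation in $x_d$ and (A.2) give
$$1\le C^N\max_i\sup_{K_{0,i}}|P|.$$
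On any fixed compact set, $|P|\le C^N$. Lemma B.1, applied to $C^{-N}P$, yields $1\le C^N\max_i\|P\|_\mu^{\vartheta_i}$. This is (B.1). ∎

### B.2 Proof of Theorem 3.1: infinite degree

The idea is to fold many patches of the sphere onto one patch of $\mathbb R^s$, using a polynomial map of comparatively low degree.

The boundary of a convex body is locally a Lipschitz graph. So near each $z\in\mathbb S$, some linear map $\pi_z:\mathbb R^d\to\mathbb R^s$ is a bi-Lipschitz chart. Let $S_0$ be the set of density points of $\{\psi>0\}$ in $\mathbb S$. It has full $\mu$-measure, so no nonzero polynomial vanishes on it.

Fix $m$ and let $r=\dim\mathcal P_m\ge m^d/d!$. There are points $z_1,\dots,z_r\in S_0$ and polynomials $U_1,\dots,U_r\in\mathcal P_m$ with $U_j(z_l)=\mathbf 1_{j=l}$. Define
$$\Psi(x)=\sum_{l=1}^rU_l(x)^2\,\pi_{z_l}(x-z_l)\in\mathbb R^s .$$
This map has degree at most $2m+1$. It vanishes at each $z_l$, where its differential is $\pi_{z_l}$.

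In the chart at $z_l$, the map $\Psi$ is therefore the identity plus a map with small Lipschitz constant. It sends a neighbourhood of $z_l$ in $\mathbb S$ onto a neighbourhood of $0$, with a bi-Lipschitz inverse $\chi_l$.

Bi-Lipschitz maps preserve density points, so $\bigcap_l\{\psi\circ\chi_l>0\}$ has density one at $0$. Choose a subset $E$ of positive measure on which $\psi\circ\chi_l\ge c$ for all $l$ and the matrix $(U_j(\chi_l(v)))_{l,j}$ is within $1/2$ of the identity in operator norm.

For polynomials $G_1,\dots,G_r$ on $\mathbb R^s$ of degree at most $(N-m)/(2m+1)$, let
$$P=\sum_jU_j\cdot(G_j\circ\Psi)\in\mathcal P_N .$$
Since $P(\chi_l(v))=\sum_jU_j(\chi_l(v))G_j(v)$, we have $\sum_j\|G_j\|^2_{L^2(E)}\le C\|P\|_\mu^2$. Thus $(G_j)\mapsto P$ is injective, and (A.2) gives $[P]\le C^N\|P\|_\mu$ with $C$ independent of $N$. By Lemma A.1,
$$\liminf_{\lambda\to0}\frac{\mathcal N(\lambda)}{(L/\log L)^s}\ge\frac{m^d}{d!\,s!\,(2m+1)^s}.$$
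The right side tends to infinity with $m$. ∎

### B.3 Proof of Theorem 3.2

The general upper bound follows from Lemma A.1, because $\dim\mathcal P_N=O(N^d)$.

**Construction.** For item 1, let $\rho_j=1/(j+1)$. For item 2, let $\rho_j=e^{-j^\nu}$ with $\nu=d/\delta-1\in(0,1/s)$. For $j\ge1$, put $r_j=(\rho_j-\rho_{j+1})/3$, which is decreasing. The balls of $\mathbb R^s$ with centres $\pm\rho_je_1$ and radii $r_j$ are disjoint and lie in the open unit ball. The functions
$$a_j^\pm(x')=|x'|^2-|x'\mp\rho_je_1|^2+r_j^2$$
are affine, and they exceed $|x'|^2$ exactly on these balls.

Let $\phi=\max(|x'|^2,\sup_{j,\pm}a_j^\pm)$. The set $\{|x_d|\le1-\phi(x')\}$ is a symmetric convex body, which we take as the unit ball. Its boundary consists of parts of two paraboloids and four flat faces for each $j$.

**Lower bound.** Let $P\in\mathcal P_N$ and $P_j(x')=P(x',1-a_j^+(x'))$. Rescaling (A.2) gives $[P_j]\le(C/r_j)^{N+d}\|P\|_\mu$. On $[2,3]^s$,
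$$a_j^+-a_{j+1}^+=(\rho_j-\rho_{j+1})(2x_1-\rho_j-\rho_{j+1})+r_j^2-r_{j+1}^2\ge r_j .$$
Interpolate in $x_d$ at the points $1-a_j^+(x')$, $j\le N+1$, and apply (A.2) on $[2,3]^s\times[0,1]$. We obtain
$$[P]\le(C/r_{N+1})^{2N+d}\|P\|_\mu .$$
The factor is $e^{O(N\log N)}$ in item 1 and $e^{O(N^{1+\nu})}$ in item 2. Lemma A.1 with $V=\mathcal P_N$ gives both lower bounds.

**Upper bound in item 2.** Let $J=\lceil L^{1/(1+\nu)}\rceil$. We approximate $\mathbb B$ within $\sqrt\lambda$ on each piece of the sphere.

- On the paraboloids, a space of dimension $O(L^s)$ suffices by Lemma A.1.
- A face of index $j\le J$ has diameter $O(\rho_j)$. Taylor polynomials of degree $\lceil L/j^\nu\rceil$ in $s$ variables have error $O(\lambda)$ there.
- All other faces lie within $O(\rho_J)$ of $\pm e_d$. Taylor polynomials of degree $J$ in $d$ variables have error $O(\lambda)$ there.

As $\nu s<1$, the total dimension is $O(L^s+L^sJ^{1-\nu s}+J^d)=O(L^\delta)$. ∎

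### B.4 Proof of Proposition 3.1

We begin with two remarks that are also used in Section B.5.

First, given $\|X_{(k+1)}\|=t$, the $k$ extreme pairs taken in random order are independent with law $Q_t$. Also $\|X_{(k+1)}\|\ge t_{n,2k}$ with probability tending to one. By Assumption 3 and the subadditivity of $\mathsf H^2$ over products, their law is within $o(1)$ of $Q^{\otimes k}$ in total variation. We may thus work with independent pairs $(\Theta_i,Y_i)$ of law $Q$.

Second, Theorem 3.2 gives
$$\sum_{\sigma_j\le\epsilon}\sigma_j\le\int_0^\epsilon\mathcal N(u)\,du=O\big(\epsilon\log^d(1/\epsilon)\big).\tag{B.2}$$

*Item 1.* We localize as in Bartlett et al. (2005). Identify $q$ with its extension in $\mathbb B$, and let $\mathcal B=\{g:\|g\|_\mu^2+\lambda\|g\|_{\mathcal H}^2\le u^2\lambda\}$. Take $g$ on the boundary of $\mathcal B$ and put $v=\|g\|_{\mathcal H}$, so that $|g|\le v\le u$. By (2.1), the penalized risk of $q+g$ exceeds that of $q$ by at least
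$$\lambda\Big(c\,\frac{u^2-v^2}{1+v}+v^2-2v\Big)\ge c'u^{4/3}\lambda$$
for large $u$. The last step follows by separating the cases $v\le u^{2/3}$ and $v>u^{2/3}$.

By (B.2), $\sum_j\sigma_j/(\sigma_j+\lambda)\le2k\lambda$ for large $k$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum over $\mathcal B$ of the empirical deviation of this risk difference is at most
$$4u\sqrt\lambda\,\Big(\frac1k\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\Big)^{1/2}\le6u\lambda.$$
Markov's inequality and convexity show that $\widehat h_{\lambda,k}-q\in\mathcal B$ with probability at least $1-Cu^{-1/3}$, uniformly in $q$. We conclude by (2.1).

*Item 2.* Let $m=\mathcal N(k^{-1+\eta})$, and let $\phi_1,\dots,\phi_m\in\mathcal H$ be the leading eigenfunctions, orthonormal in $L^2(\mu)$. For $\omega\in\{0,1\}^m$, put $q_\omega=(100k)^{-1/2}\sum_j\omega_j\phi_j$. Then $\|q_\omega\|^2_{\mathcal H}\le mk^{-\eta}\le1$ for large $k$.

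The Kullback–Leibler divergences between the corresponding samples are at most $m/200$. The Varshamov–Gilbert bound provides at least $2^{m/8}$ vectors $\omega$ at mutual Hamming distance at least $m/8$.

Clipping $\widehat h$ to $[-1,1]$ does not increase $\mathcal E$, and after clipping (2.1) gives $\mathcal E(\widehat h)\ge c\|\widehat h-q_\omega\|_\mu^2$ with $c$ depending only on $\tau$. Fano's inequality concludes the proof (Tsybakov, 2009, Chapter 2). ∎

### B.5 Proofs of Theorem 3.3 and Corollary 3.1

We use the convexity argument of Pollard (1991) and the identity of Knight (1998).

**Step 1: notation.** Let $h_\lambda$ minimize $\mathcal E(h)+\lambda\|h\|^2_{\mathcal H}$. Assumption 4 and (2.1) give
$$\mathcal E(h_\lambda)+\lambda\|h_\lambda\|^2_{\mathcal H}=O(1/k),\qquad\int\min(1,|h_\lambda-q|)\,d\mu=O(k^{-1/2}).\tag{B.3}$$
Write $f(\theta)=f(0\mid\theta)$, and equip $\mathcal H$ with the Hilbert norm
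$$\|g\|_*^2=\int fg^2\,d\mu+2\lambda\|g\|^2_{\mathcal H}.$$
Let $\Phi_\theta$ represent evaluation at $\theta$ for this norm. By Condition (S), $\|\Phi_\theta\|_*\le\kappa$ on $\operatorname{supp}\mu$, for some $\kappa=k^{o(1)}$ with $\kappa\ge1$.

Define the operator $\Sigma$ by $\langle\Sigma g,g\rangle_*=\int fg^2\,d\mu$. Its eigenvalues are $\sigma_j'/(\sigma_j'+2\lambda)$, where $f_-\sigma_j\le\sigma'_j\le f_+\sigma_j$. With (B.2), this gives
$$(1-o(1))\,\mathcal N(\lambda^{1-\eta})\le\operatorname{tr}\Sigma^2\le\operatorname{tr}\Sigma\le\mathcal N(\lambda^{1+\eta})+o(1).\tag{B.4}$$

**Step 2: quadratic approximation.** Set $\epsilon_i=Y_i-h_\lambda(\Theta_i)$, $w_i=\tau-\mathbf 1_{\epsilon_i\le0}$ and
$$b_i(g)=\int_0^{g(\Theta_i)}(\mathbf 1_{\epsilon_i\le v}-\mathbf 1_{\epsilon_i\le0})\,dv .$$
Replacing $h_\lambda$ by $h_\lambda+g$ changes the $i$-th loss by $-w_ig(\Theta_i)+b_i(g)$. Optimality of $h_\lambda$ gives $\mathbb E[w_1g(\Theta_1)]=2\lambda\langle h_\lambda,g\rangle_{\mathcal H}$. So $\widehat g=\widehat h_{\lambda,k}-h_\lambda$ minimizes the convex function
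$$\mathcal J(g)=-\langle\xi,g\rangle_*+\frac1k\sum_ib_i(g)+\lambda\|g\|_{\mathcal H}^2,\qquad\xi=\frac1k\sum_i\big(w_i\Phi_{\Theta_i}-\mathbb E[w_1\Phi_{\Theta_1}]\big).$$

Let $r=k^{-2/5}$. If $\|g\|_*\le r$, then $|g|\le\kappa r$ on $\operatorname{supp}\mu$. By Assumption 2 and (B.3),
$$\Big|\mathbb E\,b_1(g)-\frac12\int fg^2d\mu\Big|\le C(\kappa r)^3+C(\kappa r)^2k^{-1/2}=o(1/k).\tag{B.5}$$

On this ball, $b_i(g)$ is $1$-Lipschitz in $g(\Theta_i)$. It vanishes unless $|\epsilon_i|\le\kappa r$, an event of probability $O(\kappa r)$. Symmetrization, followed by contraction over the remaining indices, gives
$$\mathbb E\sup_{\|g\|_*\le r}\Big|\frac1k\sum_ib_i(g)-\mathbb E\,b_1(g)\Big|\le C(\kappa r)^{3/2}k^{-1/2}=o(1/k).$$
Hence, uniformly on the ball,
$$\mathcal J(g)=\tfrac12\|g-\xi\|_*^2-\tfrac12\|\xi\|_*^2+o_{\mathbb P}(1/k).$$

Moreover $k\,\mathbb E\|\xi\|_*^2\le\operatorname{tr}\Sigma/f_-$, so $\|\xi\|_*=o_{\mathbb P}(r)$. With probability tending to one, $\mathcal J>\mathcal J(\xi)$ on the sphere of radius $k^{-1/2}$ around $\xi$. On that event, convexity gives $\|\widehat g-\xi\|_*\le k^{-1/2}$.

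For every $g$ we have $\mathcal E(h_\lambda+g)=\mathcal E(h_\lambda)-2\lambda\langle h_\lambda,g\rangle_{\mathcal H}+\mathbb E\,b_1(g)$. Together with (B.3) and (B.5), this yields
$$k\,\mathcal E(\widehat h_{\lambda,k})=\frac k2\langle\Sigma\xi,\xi\rangle_*+O_{\mathbb P}\big(\sqrt{\operatorname{tr}\Sigma}\big).\tag{B.6}$$

**Step 3: the quadratic form.** Let $\Gamma$ be the covariance operator of $\Sigma^{1/2}w_1\Phi_{\Theta_1}$. Its operator norm is at most $1/f_-$. The variable $k\langle\Sigma\xi,\xi\rangle_*$ has mean $\operatorname{tr}\Gamma$ and variance at most
$$2\operatorname{tr}\Gamma^2+16\kappa^4/k\le2\operatorname{tr}\Gamma/f_-+o(1).$$

We have $\mathbb E[w_1^2\mid\Theta_1]=\tau(1-\tau)+O(\min(1,|h_\lambda-q|(\Theta_1)))$ and $\|\mathbb E[w_1\Phi_{\Theta_1}]\|_*^2\le2\lambda\|h_\lambda\|^2_{\mathcal H}$. By (B.3),
$$\operatorname{tr}\Gamma=\tau(1-\tau)\int\langle\Sigma\Phi_\theta,\Phi_\theta\rangle_*\,d\mu(\theta)+o(1).$$
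Since $\int f(\theta)\langle\Sigma\Phi_\theta,\Phi_\theta\rangle_*\,d\mu(\theta)=\operatorname{tr}\Sigma^2$, the displayed integral lies between $\operatorname{tr}\Sigma^2/f_+$ and $\operatorname{tr}\Sigma^2/f_-$.

It remains to check that $\sqrt{\operatorname{tr}\Sigma}=o(\operatorname{tr}\Sigma^2)$. If $\deg\mu<\infty$, both traces have order $(L/\log L)^s$. Otherwise $\operatorname{tr}\Sigma^2$ has larger order than this by Theorem 3.1, while $\sqrt{\operatorname{tr}\Sigma}=O((L/\log L)^{d/2})$ and $d/2\le s$. Theorem 3.3 now follows from (B.4) and (B.6). ∎

*Proof of Corollary 3.1.* Approximate $h\in\mathbb B$ within $\sqrt\lambda$ on $\operatorname{supp}\mu$ by $g_0P$, with $P\in V_N$ and $N=O(L/\log L)$. By (B.1),
$$\sup_{\operatorname{supp}\mu}|h|\le C^N(\|h\|_\mu+\sqrt\lambda).$$
As $C^N=\lambda^{-o(1)}$, Condition (S) holds. Now combine Theorems 3.1 and 3.3 and let $\eta\to0$. ∎

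## C Proofs of the results in Section 4

### C.1 Upper bounds

Some coordinate of each point of $\mathbb S^+$ satisfies $x_i^p\ge1/d$. Up to a permutation of the coordinates, it suffices to treat the chart
$$\Omega=\Big\{x'\in[0,1]^s:\sum_{i\le s}x_i^p\le1-\frac1d\Big\},\qquad x_d=\Big(1-\sum_{i\le s}x_i^p\Big)^{1/p}.$$
For $h\in\mathbb B$, put $\widetilde h(u,v)=h(u,(1-\sum v_i)^{1/p})$. These functions are holomorphic, uniformly bounded and uniformly Lipschitz on
$$\mathcal U=\Big\{(u,v)\in\mathbb C^{2s}:\ |u_i|\le2,\ \sum|v_i|\le1-\frac1{2d}\Big\}.$$
On the chart, $(u_i,v_i)=(e^{-t_i},e^{-pt_i})$ with $t_i=\log(1/x_i)$.

Let $t_0$ be a large constant and $B\ge2$ a power of two. Cut $[0,t_0]$ into a fixed number of short intervals, and cut $[t_0,Bt_0]$ into dyadic intervals. Each interval has a concentric complex disc of twice its radius. On that disc, $e^{-t}$ and $e^{-pt}$ vary by at most $1/(4d^2)$, provided $t_0$ is large and the short intervals are short enough.

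We treat the last interval $[Bt_0,\infty]$ in one of two ways.

- If $B\ge L$, replace $(u_i,v_i)$ by $(0,0)$.
- If $|p-a/b|\le\lambda$ and $B\ge b$, put $z=e^{-t_i/b}\in[0,e^{-t_0}]$. Replace $(u_i,v_i)$ by $(z^b,z^a)$, and use the disc $|z|\le2e^{-t_0}$.

Both replacements change $\widetilde h$ by $O(\lambda)$.

There are $O((\log B)^s)$ products of such intervals. For each one meeting $\Omega$, the corresponding polydisc is mapped into $\mathcal U$. The Taylor polynomial of degree $\lceil2L\rceil$ then has error $O(\lambda)$. Lemma A.1 gives, for small $\lambda$,
$$\mathcal N(\lambda)\le C(L\log L)^s,\qquad\text{and}\qquad\mathcal N(\lambda)\le C(L\log b)^s\ \text{ if }|p-a/b|\le\lambda,\ b\ge2,$$
with $C$ independent of $b$.

The first bound shows that the upper limit in Theorem 4.1 is finite. If (D) fails, then for each $A$ the second bound applies with $L=b^A$ for infinitely many $b$. The lower limit is then at most $CA^{-s}$ for every $A$, so it is zero.

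### C.2 Lower bounds

We construct about $(M\log M)^s$ points near the vertex $e_d$ at which values can be interpolated at cost $e^{O(M)}$. The main step is to isolate one branch of $x\mapsto x^p$. We use Blaschke products with geometrically spaced zeros, as in Newman (1964).

**Lemma C.1.** Fix $A,A'\ge1$ and $c_0>0$. There is a constant $C$ such that the following holds for all large integers $M$. Let $T$ be an integer with $M^{c_0}\le T\le M^{1/(A+2)}$ and
$$\operatorname{dist}(lp,\mathbb Z)\ge\exp(-T^A)\quad\text{for }1\le l\le T.\tag{C.1}$$
Define the set of nodes
$$\mathcal T(T)=\{\sqrt T\,e^{j/M}:j\in\mathbb Z,\ 0\le j\le\tfrac12M\log T\}\subset[\sqrt T,T].$$
For each $u\in\mathcal T(T)$, there is a holomorphic function $F_u$ on the unit bidisc, bounded by $e^{CM}$, with the following property. If $t\in\mathcal T(T)$ and $|y-e^{-pt}|\le\exp(-T^{A+3})$, then
$$|F_u(e^{-t},y)|\le e^{-A'M}\ \text{ if }t\ne u,\qquad|F_u(e^{-t},y)-1|\le1/M\ \text{ if }t=u.$$

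*Proof.* The product
$$B(t)=\prod_{u'\in\mathcal T(T)\setminus\{u\}}\frac{t-u'}{t+u'}$$
is bounded by $1$ on $\operatorname{Re}t>0$. Since $\int_0^\infty\log\coth(v/2)\,dv=\pi^2/4$,
$$|B(u)|\ge\prod_{j\ge1}\tanh^2\big(j/(2M)\big)\ge e^{-5M}.$$

Put $\zeta=e^{2\pi ip}$, $\delta=\exp(-T^A)$, $m=\lfloor M/T^{A+2}\rfloor$, $J=2Tm$ and $a=A'+7$. By (C.1), $|1-\zeta^l|\ge\delta$ for $0<|l|\le T$. Define
$$\Lambda(w)=\prod_{0<|l|\le T}\Big(\frac{w-\zeta^l}{1-\zeta^l}\Big)^m,\qquad G(t,y)=B(t)\,(1+t/T)^{-aM}\,e^{-pJt}\,\Lambda(ye^{pt}).$$

The polynomial $\Lambda$ has degree $J$, with $\Lambda(1)=1$ and $[\Lambda]\le(2/\delta)^J$. Also $(3/\delta)^Je^{pJT}\le e^M$ for large $M$. The number $G_0=G(u,e^{-pu})$ satisfies $|G_0|\ge e^{-5M}2^{-aM}e^{-pJT}$. Therefore
$$\Big|\frac{G(t,y)}{G_0}\Big|\le e^{6M}\Big|\frac2{1+t/T}\Big|^{aM}\qquad(\operatorname{Re}t>0,\ |y|<1).\tag{C.2}$$

We periodize in $t$ and set
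$$F_u(e^{-t},y)=\frac1{G_0}\sum_{l\in\mathbb Z}G(t+2\pi il,y).$$
By (C.2), this defines a holomorphic function on $\{0<|x|<1,\ |y|<1\}$, bounded by $e^{CM}$. Being bounded, it extends across $x=0$.

Now let $t,y$ be as in the statement and put $w=ye^{pt}$. Then $|w-1|\le\exp(-T^{A+3}/2)$. We split the sum into three parts.

- By (C.2), the terms with $|l|>T$ contribute at most $2Te^{6M}\pi^{-aM}\le e^{-(A'+1)M}$.
- For $0<|l|\le T$, we have $|\Lambda(w\zeta^l)|\le(3/\delta)^J|w-1|^m$ and $|w-1|^m\le e^{-MT/4}$. These terms contribute at most $2Te^{6M}2^{aM}e^{-MT/4}\le e^{-(A'+1)M}$.
- The term $l=0$ vanishes if $t\ne u$. If $t=u$, it equals $\Lambda(w)$, and $|\Lambda(w)-1|\le\exp(J|w-1|/\delta)-1\le1/(2M)$.

All three estimates hold for large $M$ because $M^{c_0}\le T\le M$. ∎

**Step 1: interpolation on the sphere.** Let $A\ge1$ be an integer, and set
$$T_1=\lfloor M^{(2A+8)^{-s}}\rfloor,\qquad T_{i+1}=T_i^{2A+8}.$$
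Suppose that (C.1) holds for $T_1,\dots,T_s$. Apply Lemma C.1 to $T_i$ for $i=s,s-1,\dots,1$, in that order. Take $A'=1+\sum_{j>i}C_j$, where $C_j$ is the constant obtained at level $j$, and call the resulting functions $F^{(i)}_u$.

For $\mathbf t\in\prod_i\mathcal T(T_i)$, let $x(\mathbf t)\in\mathbb S^+$ be the point with $x_i=e^{-t_i}$ for $i\le s$. The number of these nodes is of order $(M\log M)^s$. For $\mathbf u$ in the same index set, define
$$F_{\mathbf u}(x)=\prod_{i=1}^sF^{(i)}_{u_i}\Big(x_i,\ 1-x_d^p-\sum_{j<i}e^{-pu_j}\Big).$$
This function is holomorphic and bounded by $e^{CM}$ on a fixed polydisc around $e_d$.

Suppose that $t_j=u_j$ for all $j<i$. At $x(\mathbf t)$, the second argument of the $i$-th factor is then $e^{-pt_i}+\sum_{j>i}e^{-pt_j}$. The last sum is at most $s\exp(-T_i^{A+4})$, so the estimates of Lemma C.1 apply to that factor. Considering the first index at which $\mathbf t$ and $\mathbf u$ differ, we find
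$$F_{\mathbf u}(x(\mathbf u))=1+O(1/M),\qquad|F_{\mathbf u}(x(\mathbf t))|\le2^se^{-M}\quad(\mathbf t\ne\mathbf u).$$

**Step 2: passage to polynomials.** All nodes lie within $O(e^{-\sqrt{T_1}})=o(1/M)$ of $e_d$. Take the Taylor polynomial of $F_{\mathbf u}$ at $e_d$ of degree $N=\lceil C'M/\log M\rceil$, with $C'$ large. Its error at the nodes is at most $e^{-M}$.

Let $P_{\mathbf u}$ be its real part. Then $[P_{\mathbf u}]\le e^{CM}$, and the matrix $(P_{\mathbf u}(x(\mathbf t)))$ is within $1/2$ of the identity as an operator on $\ell_\infty$.

Let $P=\sum c_{\mathbf u}P_{\mathbf u}$ with $\max|c_{\mathbf u}|=1$. Then $[P]\le e^{CM}$, and $|P|\ge1/2$ at some node. The gradient of $P$ is at most $e^{CM}$ on $[0,1]^d$, so $|P|\ge1/4$ on a ball of radius $e^{-CM}$ around that node. By (4.1), $\|P\|_\mu\ge e^{-CM}$. Since $N!\le e^{CM}$, Lemma A.1 yields
$$\mathcal N(e^{-CM})\ge c\,(M\log M)^s.\tag{C.3}$$

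**Step 3: arithmetic.** Under (D), condition (C.1) holds for all large $T$. Then (C.3) holds for all large $M$, and the lower limit in Theorem 4.1 is positive.

For an arbitrary irrational $p$, take $A=1$ and let $b$ be a large denominator of a convergent of $p$. Then $\operatorname{dist}(lp,\mathbb Z)\ge1/(2b)$ for $1\le l<b$. Let $T_1$ be the largest integer with $T_1^{10^{s-1}}<b$, and let $M=T_1^{10^s}$. We have $T_s<b$ and $1/(2b)\ge e^{-T_1}$, so (C.1) holds at every level. Hence (C.3) holds for infinitely many $M$, and the upper limit is positive.

### C.3 Condition (S)

Fix $\eta>0$ and an integer $m\ge1/\eta$, and put $r=\lambda^\eta$. Given $x'\in\Omega$, consider the box whose $i$-th side is $[0,r]$ if $x_i\le r$, and $[x_i,x_i+r^2]$ otherwise.

For $h\in\mathbb B$, expand $\widetilde h$ to order $m$. On a side of the first kind, expand in $(u_i,v_i)$ at $(0,0)$. On a side of the second kind, expand in the coordinate itself, in which the function is holomorphic on a disc of radius $r/2$. The error on the box is $O(r^m)$.

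After rescaling the box to $[0,1]^s$, the approximant lies in a fixed finite-dimensional space, spanned by monomials with exponents $j+lp$, $0\le j,l\le m$. On this space, the uniform norm on $[0,1]^s$ is bounded by a multiple of the $L^2$ norm on $[1/2,1]^s$.

The corresponding sub-box has volume at least $(r^2/2)^s$, and its coordinates are at least $r/2$. By (4.1), at the point $x\in\mathbb S^+$ above $x'$,
$$|h(x)|\le C_m\,r^{-s(1+\kappa_0/2)}\big(\|h\|_\mu+r^m\big).$$
Since $r^m\le\lambda$ and $\eta$ is arbitrary, Condition (S) holds. This completes the proof of Theorem 4.1. ∎
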